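# Super-convergence of Nested Parameterized Quantum Circuits in Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameterized quantum circuit (PQC) with $N$ gates cannot approximate the $\beta$-Hölder functions of $d$ variables much better than $N^{-\beta/d}$. ReLU networks with $N$ weights reach $N^{-2\beta/d}$, but only at depth nearly linear in $N$. We study the nested PQCs proposed by Yu et al., in which the expectation value of one circuit, possibly rounded, is encoded into another. We prove that they attain $N^{-2\beta/d}$, up to logarithmic factors, with a constant number of levels and total depth $O(\log N)$. This gives an unconditional separation: up to logarithms, ReLU networks of the same depth need quadratically more weights, and those of the same size must be exponentially deeper. We also show that nested PQCs simulate every ReLU network with linear overhead in size. Both results assume exact expectation values. Without rounding, and with $P$ parameters, $\ell$ levels and $T$ shots per circuit, we show that the optimal error has order $(P\min\{\ell\log(2N/\ell),\log T\})^{-\beta/d}$, once $\ell$ exceeds a constant and $T$ exceeds a fixed power of $N$.

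## 1 Introduction

Approximation theory offers a direct way to compare quantum and classical learning models: fix a function class and an accuracy, and ask how large each model must be. Data re-uploading PQCs are universal approximators [2, 3, 4]. Yu et al. [1] gave quantitative bounds, approximating $\beta$-Hölder functions to error $\varepsilon$ with $O(\varepsilon^{-d/\beta})$ parameters outside a small exceptional region. Their construction is *nested*. A first circuit locates the input, its output is rounded, and a second circuit evaluates a Taylor polynomial. They asked whether PQCs can be smaller than ReLU networks, and proposed looking for stronger nested constructions.

Their comparison is between two upper bounds. The known lower bounds are unfavorable to PQCs: for a single circuit, about $\varepsilon^{-d/\beta}$ parameters are optimal [5, 6, 7]. Deep ReLU networks need only about $\varepsilon^{-d/(2\beta)}$ weights [8, 9, 10, 11, 12], a phenomenon called *super-convergence*. They store many bits in each weight and extract them a few at a time. The process is inherently sequential, since a network with $W$ weights and $L$ layers has VC dimension $O(WL\log W)$ [13].

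In this paper we show that nested PQCs are not subject to this depth barrier. Theorem 1 reaches uniform error $\varepsilon$ on the whole cube with
$$O\big(\varepsilon^{-d/(2\beta)}\log^2(1/\varepsilon)\big)\ \text{gates and depth } O(\log(1/\varepsilon)).$$
Up to logarithms, the gate count is the square root of what any single PQC requires, and no ReLU network matches both resources. The main ingredient is a circuit of nearly linear size and logarithmic depth whose output *sign* is any chosen digit of a real number. It rests on superoscillation: a function of bounded bandwidth can change sign arbitrarily fast where it is very small [15, 16].

Two further results complete the comparison. Theorem 2 shows that nested PQCs are never much larger than ReLU networks, whatever the target. Theorem 3 gives matching upper and lower bounds when rounding is forbidden, with exact or sampled expectation values. It also shows that any super-convergent nested PQC needs exponentially many shots. Theorem 1 is therefore a statement about expressive power, not a practical speedup.

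## 2 Preliminaries

**Gates and encodings.** Circuits consist of one- and two-qubit gates with arbitrary connectivity. Besides fixed gates and trainable Pauli rotations, we use the three ways of entering data that appear in [1]. For $z\in[-1,1]$ they are:

- the Pauli $Z$ encoding $R_Z(z)=e^{-izZ/2}$;
- the Pauli $X$ encoding $S(z)=e^{i\arccos(z)X}$;
- basis encoding of a rounded value, which we restrict to one bit: a *rounding gate* applies $X$ if $z<0$ and the identity otherwise.

Rotations and $S(z)$ may have a control qubit.

**Nested PQCs.** A nested PQC is a finite list of circuits, called *nodes*. Each node has at least one gate, starts in $|0\cdots0\rangle$, and outputs the expectation of $Z$ on its first qubit. The values *available* to a node are the coordinates of the input $x$ and the outputs of earlier nodes. Encoding gates take available values, and rounding gates take earlier outputs. The last node gives the output of the model. No classical arithmetic is performed between nodes.

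**Resources.** We write $N\ge2$ for the total number of gates and $P$ for the number of trainable parameters. A *chain* is a sequence of nodes, each using the output of the previous one. The number of *levels* $\ell$ is the length of the longest chain. The *depth* is the largest sum of circuit depths along a chain.

**Shots.** Expectation values are exact unless stated otherwise, as in the theorems of [1]. In a *$T$-shot execution*, each node is run $T$ times and its empirical mean is passed on. The exact model is $T=\infty$.

**Hölder functions.** Let $\beta=s+r$ with $s\in\{0,1,\dots\}$ and $r\in(0,1]$. The class $\mathcal H^\beta$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $s$ are bounded by $1$, and whose derivatives of order $s$ are $r$-Hölder with constant $1$. Logarithms are to base two. Constants depend only on $d$ and $\beta$ unless stated otherwise.

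## 3 Expressivity of nested PQCs for multivariate continuous functions

### 3.1 Explicit construction of PQCs for reading a digit

A word of $B$ bits can be stored in a number $\theta$ so that its $j$-th bit is the sign of $\sin(8^j\theta)$. Computing this sine directly takes $8^j$ encoding gates, and repeated multiplication by $8$ takes $j$ levels.

We instead average a plane wave with complex wave vector $(t+R,\,iR,\,0)$ over the unit sphere in $\mathbb R^3$:
$$\mathbb E_{|\mu|=1}\big[e^{-R\mu_2}\cos((t+R)\mu_1)\big]=\frac{\sin\sqrt{t^2+2Rt}}{\sqrt{t^2+2Rt}}.\tag{1}$$
On the left, $t$ occurs only with frequencies in $[-1,1]$. For $t=\theta^2$ and $2R=64^j$, the numerator on the right is close to $\sin(8^j\theta)$.

Terms on the left have size up to $e^R$ and cancel almost completely, so a discretization must be accurate to doubly exponential precision in $B$. A lattice sum with a smooth radial weight achieves this with only $O(B)$ bits per coordinate. A PQC evaluates the sum in superposition, using a constant number of integer multiplications.

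**Proposition 1.** *For every $B\ge2$ there is a two-level nested PQC with $O(B\log^2B)$ gates, depth $O(\log B)$ and no trainable parameters that has the following property. For each $\omega\in\{0,1\}^B$ there is $y_\omega\in[0,1]$ such that, given $y_\omega$ and the binary digits of $j\in\{1,\dots,B\}$, the output is nonzero with sign $(-1)^{\omega_j}$.*

The proof is in Appendix B.

### 3.2 Nested PQC approximation for Hölder smooth functions

The construction has three steps, as in [1].

**Localization.** A constant number of rounds of parallel comparisons finds the first $O(\log N)$ binary digits of each coordinate.

**Implementing the Taylor coefficients.** Each trainable angle stores about $N/\log^3N$ bits. These describe the Taylor polynomials of about $N/\log^4N$ cells. One node selects the angle for the cell containing $x$, and $O(\log N)$ copies of Proposition 1 read the relevant bits in parallel.

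**Implementing the Taylor polynomial.** A last node evaluates the polynomial from these bits.

**Theorem 1.** *For all $N\ge2$ and $1\le P\le N$ there is a nested PQC with at most $N$ gates, at most $P$ trainable parameters, $O(1)$ levels and depth $O(\log N)$ with the following property. For every $f\in\mathcal H^\beta$, some choice of the parameters gives an output $\tilde f$ with*
$$\sup_{x\in[0,1]^d}|f(x)-\tilde f(x)|\le C\Big(\frac{PN}{\log^4N}\Big)^{-\beta/d}.$$
*Each parameter occurs in one gate, and data enter only through $R_Z$ and rounding gates.*

The proof is in Appendix C. Taking $P=N$ gives super-convergence. Taking $P=1$ recovers the rate of [1], up to logarithms, with a single parameter.

### 3.3 Nested PQC approximation for ReLU networks

Passing an output $\cos a$ through the Pauli $X$ encoding produces the angle $|a|$. Small angles can also be added, and multiplied by trainable weights with negligible error. These are the operations of a ReLU network.

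**Theorem 2.** *Let $g:[0,1]^d\to[-1,1]$ be computed by a feed-forward ReLU network with $L$ layers and $W\ge2$ weights and biases of arbitrary magnitude. For $0<\varepsilon\le1/2$, some nested PQC approximates $g$ uniformly to error $\varepsilon$ with $O(W+\log(1/\varepsilon))$ gates and depth $O(L\log W+\log(1/\varepsilon))$. The implied constants are absolute.*

The proof is in Appendix D. In particular, the ReLU rates for Sobolev and Besov targets [11] carry over to nested PQCs when the targets are bounded by $1$.

### 3.4 Approximation without rounding and with finitely many shots

Define
$$\mathcal E(N,P,\ell,T)=\inf\ \sup_{f\in\mathcal H^\beta}\ \inf_{\text{parameters}}\ \sup_x\ \mathbb E\,|f(x)-\tilde f(x)|.$$
Here $\tilde f(x)$ is the $T$-shot output. The outer infimum is over nested PQCs *without rounding gates* that have at most $N$ gates, $P$ parameters and $\ell$ levels. Parameters may be shared among gates.

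**Theorem 3.** *Let $1\le P,\ell\le N$ and $1\le T\le\infty$, and put*
$$b=\min\{\ell\log(2N/\ell),\ \log(NT)\}.$$

1. *We have $\mathcal E(N,P,\ell,T)\ge c\,(Pb)^{-\beta/d}$.*
2. *There is a constant $C_0$ such that $\mathcal E(N,P,\ell,T)\le C\,(Pb)^{-\beta/d}$ whenever $\ell\ge C_0$ and $T\ge N^{C_0}$.*
3. *For finite $T$, the lower bound $c\,(P\log(NT))^{-\beta/d}$ also holds when rounding gates are allowed.*

Thus $b$ is, up to a constant, the number of bits that one parameter can usefully store. Without rounding, a constant number of levels cannot improve the exponent $\beta/d$, while $\Theta(N)$ levels give exactly $N^{-2\beta/d}$. The proof is in Appendix E.

## 4 Discussion

The comparison with classical networks now follows from a lower bound on those networks, proved in Appendix F.

**Corollary 2.** *Consider uniform approximation of $\mathcal H^\beta$ to error $\varepsilon\to0$, and put $M=\varepsilon^{-d/\beta}$. The following bounds hold.*

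| Model | Gates or weights | Depth |
|---|---|---|
| Nested PQC of Theorem 1 | $O(\sqrt M\log^2M)$ suffice | $O(\log M)$ suffices |
| Any single PQC | $\Omega(M/\log M)$ needed | arbitrary |
| Any ReLU network of depth $O(\log M)$ | $\Omega(M/\log^2M)$ needed | |
| Any ReLU network with $O(\sqrt M\log^2M)$ weights | | $\Omega(\sqrt M/\log^3M)$ needed |

Together with Theorem 2, this answers the question of [1] for nested PQCs with exact expectation values. They match ReLU networks in size on every target, up to the stated overhead. On Hölder classes their trade-off between size and depth is strictly better.

The results have three limitations.

- **Precision.** The signs in Proposition 1 can belong to doubly exponentially small expectation values, and the fixed gates must be correspondingly precise. Some such cost is unavoidable: by Theorem 3, the accuracy of Theorem 1 requires $2^{\Omega(N/\log^4N)}$ shots. Classical super-convergence also has a precision cost [21], although a milder one than this construction.
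- **Source of the gain.** The separation is from deterministic ReLU networks, and it comes from exact access to an exponentially long average. It is not evidence of a quantum computational speedup.
- **Optimality.** We have no matching lower bound for Theorem 1. Whether exact rounding can beat the exponent $2\beta/d$ remains open. We have also not tracked how the constants depend on $d$.

# Supplementary Material

## A Preliminaries

### A.1 Two basic circuits

Boolean circuits have fan-in two, and their size counts inputs and outputs. We use three standard facts.

- Addition, comparison and counting on $B$ bits have size $O(B)$ and depth $O(\log B)$. So does selecting one of $B$ positions by a binary address [23].
- Schönhage–Strassen multiplication of $B$-bit integers has size $O(B\log B\log\log B)$ and depth $O(\log B)$ [23].
- A circuit of size $G$ and depth $D$ has an equivalent with fan-out two, size $O(G)$ and depth $O(D+\log G)$ [22].

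**Lemma A1.** *Suppose a Boolean circuit of size $G$ and depth $D$ computes bits $w_i,u_i$ from basis-encoded bits and a uniformly random string $\mu$. Let each $c_i\in[-1,1]$ be fixed or trainable, and let each $z_i$ be a fixed real number or an available value. Then a node with $O(G)$ gates and depth $O(D+\log G)$ outputs*
$$\mathbb E_\mu\Big[\prod_{i:\,w_i=1}c_i\,\cdot\,\cos\Big(\sum_iz_iu_i\Big)\Big].$$

*Proof.* Prepare $\mu$ with Hadamard gates. Bound the fan-out and simulate the Boolean circuit reversibly on fresh qubits. These qubits are afterwards used only as controls, so we may condition on $\mu$.

For each $i$, apply $R_Y(\arccos c_i)$ to a fresh qubit, controlled on $w_i$. Its $Z$ expectation is $c_i$ if $w_i=1$, and $1$ otherwise.

Prepare one further qubit in $|+\rangle$ and copy it with a CNOT tree. Compute the AND of the $i$-th copy and $u_i$, apply $R_Z(z_i)$ to the result, and undo the ANDs and the tree. Up to a global phase, the qubit is now $(|0\rangle+e^{i\sum z_iu_i}|1\rangle)/\sqrt2$. After a Hadamard gate its $Z$ expectation is $\cos(\sum z_iu_i)$.

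Given $\mu$, this qubit and the rotated qubits are in a product state. A CNOT tree writes their parity on the output qubit, which multiplies their expectations. ∎

We use three special cases.

- Taking $c_1=-1$, a node outputs a computed bit as $\pm1$.
- Comparing a computed dyadic number $p\in[-1,1]$ with a random one, a node outputs $p$ exactly.
- If $w$ is the indicator vector of an address, a node outputs the addressed one of $P$ trainable values. This *lookup node* has $O(P)$ gates and depth $O(\log 2P)$.

Say that a node *holds* the arcsine of its output. A *signal* is either $z$ or $\arcsin z$, for an available value $z$.

**Lemma A2.** *Let $a_i$ be signals and $k_i$ integers. Let $c\in\mathbb R$ and $w\in[-1,1]$ be fixed or trainable. A two-qubit node with $O(1+\sum|k_i|)$ gates outputs $w\sin(c+\sum k_ia_i)$. The encoding $S$ is needed only for the signals $\arcsin z$.*

*Proof.* Prepare $|+\rangle|+\rangle$. The second qubit is an eigenvector of $S(z)$, so a controlled $S(z)$ adds the relative phase $\pi/2-\arcsin z$ to the first qubit. The gate $R_Z(z)$ adds the phase $z$, and conjugation by $X$ reverses either phase. We can therefore bring the first Bloch vector to $(\cos\varphi,\sin\varphi,0)$ with $\varphi=c+\sum k_ia_i$. Measure along $(0,w,\sqrt{1-w^2})$. ∎

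With $w=1$, the node holds $c+\sum k_ia_i$ whenever this lies in $[-\pi/2,\pi/2]$. A node that outputs $\cos t$ holds $\pi/2-\varphi$, where $\varphi\in[0,\pi]$ and $\varphi\equiv\pm t\pmod{2\pi}$. This gives two operations on such a node.

- **(M)** For an integer $k\ge1$, one more node with $O(k)$ gates outputs $\cos kt$.
- **(A)** If $|t|\le\pi$, then $|t|=\varphi$ can be used in Lemma A2 as if it were a signal.

### A.2 Related work

Bit extraction is due to Bartlett, Maiorov and Meir [14], and its use for approximation to Yarotsky [8]. Networks with periodic or floor activations can converge much faster than ReLU networks [9, 17], but they apply these activations to exponentially large arguments. Here every encoded value lies in $[-1,1]$ and each rounding yields one bit.

Superoscillations originate with Aharonov and collaborators and with Berry [15]. Identity (1) is a three-dimensional form of the Bessel-function example in [16]. Our contribution is its realization by a circuit of nearly linear size and logarithmic depth, and the resulting bit extraction.

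Simulating one activation by another at small amplitude follows [18]. Appendix E uses covering arguments as in [6, 20], a multiscale code in the spirit of [19], and medians over shifted grids as in [10, 11]. The shattering argument in Appendix F is from [24].

## B Reading a digit via PQCs

### B.1 The stored number

For $\omega\in\{0,1\}^B$ put
$$\theta=2\pi\sum_{i=1}^B(2+4\omega_i)\,8^{-i-1},\qquad t=\theta^2,\qquad y_\omega=\arcsin t.$$
Then $0<\theta\le3\pi/14<0.68$, so $t<1/2$ and $y_\omega\in[0,1]$. For $1\le j\le B$,
$$8^j\theta\equiv\tfrac\pi2+\pi\omega_j+\eta\pmod{2\pi},\qquad0\le\eta<0.68.$$
Let $R=64^j/2$ and $k=\sqrt{t^2+2Rt}$. Then $0\le k-8^j\theta\le\theta^3/(2\cdot8^j)<0.02$. Hence
$$(-1)^{\omega_j}\sin k\ge\cos(0.7)>\tfrac34,\qquad0<k\le8^B.\tag{2}$$

### B.2 The lattice sum

Put $n=64^{B+1}$, $h=1/(8n)$ and $\mathcal L=h\mathbb Z^3\cap[-2,2)^3$.

**Lemma B1.** *The sum*
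$$\Sigma=h^3\sum_{\mu\in\mathcal L}e^{-n(|\mu|^2-1)^2-R\mu_2}\cos((t+R)\mu_1)$$
*is nonzero with sign $(-1)^{\omega_j}$.*

*Proof.* Let $\xi=(t+R,iR,0)$, so that $\xi\cdot\xi=k^2$ for the bilinear dot product. Define the entire function
$$\Phi(\mu)=\exp\big(-n(\mu\cdot\mu-1)^2+i\xi\cdot\mu\big).$$
Then $\Sigma=\operatorname{Re}\,h^3\sum_{\mathcal L}\Phi$. Note that $t+R\le n$. We compare $\Sigma$ with $I=\int_{\mathbb R^3}\Phi$, and write $\rho=|\mu|$ for real $\mu$.

*The integral.* For real $\xi$, the mean of $e^{i\xi\cdot\mu}$ over the sphere of radius $\rho$ is $\sin(\rho|\xi|)/(\rho|\xi|)$. This is a power series in $\xi\cdot\xi$, so the identity extends to complex $\xi$. Substituting $v=\rho^2-1$ gives
$$I=\frac{2\pi}{k}\int_{-1}^\infty e^{-nv^2}\sin\big(k\sqrt{1+v}\big)\,dv.$$
We have $|\sin(k\sqrt{1+v})-\sin k|\le k|v|$. By (2) and $k\le\sqrt n/8$,
$$(-1)^{\omega_j}I\ \ge\ \frac{2\pi}{k}\Big(\frac38\sqrt{\frac\pi n}-\frac kn\Big)\ \ge\ \frac{\pi}{k\sqrt n}\ \ge\ \frac1n.\tag{3}$$

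*Truncation.* Outside $[-2,2)^3$ we have $\rho\ge2$, and so $(\rho^2-1)^2\ge\frac94\rho^2$. Therefore
$$|\Phi(\mu)|\le e^{-n\rho^2}\le e^{-2n}e^{-\rho^2}.$$
Since $h^3\sum_{h\mathbb Z^3}e^{-\rho^2}\le(h+\sqrt\pi)^3\le27$, extending the sum to $h\mathbb Z^3$ changes it by at most $27e^{-2n}$.

*Discretization.* Let $\nu$ be a real unit vector. Then
$$(\mu+i\nu)\cdot(\mu+i\nu)-1=\rho^2-2+2i\,\mu\cdot\nu,$$
and the square of this number has real part at least $\rho^4-8\rho^2+4$. Also $|e^{i\xi\cdot(\mu+i\nu)}|\le e^{n(\rho+1)}$. Using $\rho\le\rho^2+1$,
$$\rho^4-8\rho^2-\rho+3\ \ge\ (\rho^2-5)^2+\rho^2-23.$$
Hence $|\Phi(\mu+i\nu)|\le e^{23n-n\rho^2}$, and its integral over $\mu$ is at most $e^{23n}$.

The function $\Phi$ decays rapidly, uniformly for bounded imaginary parts. In $\hat\Phi(\zeta)=\int\Phi(\mu)e^{-i\zeta\cdot\mu}d\mu$ we may therefore shift the contour by $i\nu$ with $\nu=-\zeta/|\zeta|$. This gives $|\hat\Phi(\zeta)|\le e^{23n-|\zeta|}$. By Poisson summation,
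$$\Big|h^3\sum_{h\mathbb Z^3}\Phi-I\Big|\le\sum_{m\in\mathbb Z^3\setminus\{0\}}e^{23n-16\pi n|m|}\le\sum_{m\ne0}e^{-27n|m|}\le e^{-n}.$$

Altogether $|\Sigma-I|\le28e^{-n}<1/n$, and (3) finishes the proof. ∎

### B.3 Proof of Proposition 1

The first level consists of $O(B)$ nodes that output $2^{-i}\sin y_\omega=2^{-i}t$ for $0\le i\le\log(1/h)$. Each has constant size by Lemma A2.

The second level is one node given by Lemma A1. Since $4/h$ is a power of two, $O(B)$ random bits specify a uniform point $\mu\in\mathcal L$. From $j$ and $\mu$, a Boolean circuit computes $R=2^{6j-1}$ and the exact binary expansions of the nonnegative numbers
$$w=n(|\mu|^2-1)^2+R(\mu_2+2),\qquad|\mu_1|,\qquad R|\mu_1|.$$
Each has $O(B)$ digits. The computation takes a constant number of additions and multiplications, so it has size $O(B\log^2B)$ and depth $O(\log B)$.

Attach factors and phases to the digits as follows.

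- The digit of $w$ of weight $2^i$ gets the fixed factor $e^{-2^i}$.
- The digit of $R|\mu_1|$ of weight $2^i$ gets the fixed phase $2^i$.
- The digit of $|\mu_1|$ of weight $2^{-i}$, $i\ge0$, gets the available value $2^{-i}t$ as its phase. The digit of weight $2$ gets $t$ twice.

The node outputs
$$\mathbb E_{\mu\in\mathcal L}\big[e^{-w}\cos((t+R)|\mu_1|)\big]=\frac{e^{-2R}}{64}\,\Sigma.$$
Lemma B1 gives its sign. ∎

## C Approximating smooth functions in logarithmic depth

*Proof of Theorem 1.* We may assume that $N$ is large, since otherwise the zero output suffices. We may also use $O(N)$ gates, since dividing $N$ and $P$ by a constant changes only $C$. Let $\kappa=\lfloor\frac12\log N\rfloor$. Choose a multiple $K=O(\log N)$ of $\kappa$ with $K\ge2\log N$ and
$$2^{-K\min\{\beta,1\}}\le N^{-2\beta/d}.\tag{4}$$

**Localization.** Fix a coordinate $x_i$. Suppose that after $q$ rounds we have the digits of a number $\hat x_i\in2^{-q\kappa}\mathbb Z\cap[0,1)$ with $0\le x_i-\hat x_i\le2^{-q\kappa}$. Initially $\hat x_i=0$.

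For each $c=1,\dots,2^\kappa-1$, Lemma A1 gives a node with $O(\log N)$ gates that outputs
$$\sin\big(x_i-\hat x_i-c\,2^{-(q+1)\kappa}\big).$$
The argument lies in $[-1,1]$, so the output has the same sign as the argument. The number of nonnegative outputs, written in binary, gives the next $\kappa$ digits. Each digit is computed by a node with $O(\sqrt N)$ gates.

After $K/\kappa=O(1)$ rounds we have $\hat x$ with $\|x-\hat x\|_\infty\le2^{-K}$. The cost is $O(\sqrt N\log N)$ gates and depth $O(\log N)$.

**Taylor coefficients.** A Taylor polynomial of $f$ of degree $s$, with coefficients rounded to $K$ binary places, occupies $m=\Theta(\log N)$ bits. Put $B=\lfloor N/\log^3N\rfloor$. Let $P'$ and $J$ be the largest powers of two not exceeding $P$ and $B/m$. Let $p$ be maximal with $2^{pd}\le P'J$. Then
$$2^{pd}=\Theta(PN/\log^4N).$$

Partition the cube into dyadic cells of side $2^{-p}$. The $pd$ address bits of a cell, padded with zeros, select one of $P'$ words and one of $J$ slots of $m$ bits in that word. In this slot we store the rounded Taylor polynomial of $f$ at the lower corner of the cell.

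A lookup node outputs $y_\omega$ for the word $\omega$ addressed by $\hat x$. Its $P'$ angles are the only parameters. Then $m$ parallel copies of Proposition 1 read the bits of the slot, each computing its index $j$ from the address. They use $O(mB\log^2B)=O(N)$ gates and depth $O(\log N)$.

**Taylor polynomial.** The last node reads these bits and the digits of $\hat x$ through rounding gates. It evaluates the polynomial at $\hat x$, clips the value to $[-1,1]$ and outputs it. This takes a constant number of arithmetic operations on $O(\log N)$-bit numbers.

By Taylor's theorem, the error at every $x$ is
$$O\big(2^{-p\beta}+2^{-K}+2^{-K\min\{\beta,1\}}\big).$$
The three terms come from the Taylor remainder, the rounded coefficients and the replacement of $x$ by $\hat x$. By (4), the total is $O((PN/\log^4N)^{-\beta/d})$. ∎

## D Simulating ReLU networks

*Proof of Theorem 2.* Treat biases as weights from the constant input $1$. By positive homogeneity, rescale the units in order so that the incoming weights of each unit have absolute sum at most $1$. The network then computes $g/\Lambda$ for some $\Lambda\ge1$.

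Let $\delta>0$ be small. For each unit with value $z$, we build a node holding $\delta z+O(\delta^3)$. Error terms in $\delta$ may depend on the network, but they are uniform in $x$.

1. For each input $x_i$ that is used, a node outputs $\delta x_i$, by Lemma A2 with the signal $\arcsin x_i$. One more node holds $\delta$.
2. For an edge of weight $w$ leaving a node that holds $a$, a node outputs $(w/2)\sin a$. It holds $wa/2+O(\delta^3)$.
3. A binary tree of nodes adds the contributions entering a unit. For small $\delta$, all partial sums lie in $[-\pi/2,\pi/2]$.
4. If the sum is $a$, operation (A) gives a node holding $a+|a|=2\operatorname{ReLU}(a)$. The factor $2$ cancels the halving in step 2.

This uses $O(W)$ gates and depth $O(L\log W)$. At the linear output unit we omit step 4. With $\lambda=\delta/\Lambda$, the resulting node holds
$$a_0=\lambda\big(g(x)/2+O(\delta^2)\big).$$
Choose $\delta$ so small that $|2a_0/\lambda-g(x)|\le\varepsilon/2$ for all $x$. In particular $|a_0|\le\lambda$.

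It remains to remove the factor $\lambda$. Put $\sigma_i=1$ if $a_{i-1}\ge0$ and $\sigma_i=-1$ otherwise, and let
$$a_i=2a_{i-1}-\sigma_i\lambda.$$
Then $|a_i|\le\lambda$ by induction. A node of constant size holds $a_i$: use the circuit of Lemma A2 with one extra rotation, controlled by a qubit set by a rounding gate.

After $k=\lceil\log(4/\varepsilon)\rceil$ steps,
$$\Big|a_0/\lambda-\sum_{i\le k}\sigma_i2^{-i}\Big|\le2^{-k}.$$
A last node with $O(k)$ gates outputs $2\sum_i\sigma_i2^{-i}$, clipped to $[-1,1]$. Its error is at most $\varepsilon$. ∎

## E Sharp bounds without rounding

### E.1 Lower bounds

Disjoint smooth bumps of width proportional to $\varepsilon^{1/\beta}$ give the following standard fact [19].

**(P)** For small $\varepsilon$ there are $M_\varepsilon\ge c\,\varepsilon^{-d/\beta}$ points on which functions in $\mathcal H^\beta$ realize every pattern of values $\pm3\varepsilon$.

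**Lemma E1.** *Suppose a family of functions is indexed by $P$ rotation angles, and changing each angle by at most $\delta$ changes the function by at most $\Gamma\delta$ uniformly, where $\Gamma\ge\max\{P,2\}$. Then its worst-case error on $\mathcal H^\beta$ is at least $c(P\log\Gamma)^{-\beta/d}$.*

*Proof.* The family has an $\varepsilon$-net of size $(C\Gamma/\varepsilon)^P$. If the error is below $\varepsilon$, then (P) forces $M_\varepsilon\le P\log(C\Gamma/\varepsilon)$. Take $\varepsilon^{-d/\beta}=AP\log\Gamma$. The left side is at least $cAP\log\Gamma$, and the right side is $O(P\log\Gamma+P\log A)$. This is impossible for a large constant $A$. ∎

**Lemma E2.** *Consider a nested PQC without rounding gates, with at most $\ell$ levels, whose $i$-th node has $N_i$ gates. Suppose $\prod4N_i\le\Gamma$ along every chain.*

1. *Changing each parameter by at most $\delta$ changes the exact output by at most $\Gamma\delta$.*
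2. *The $T$-shot output differs from the exact output by at most $3\ell\,\Gamma\,T^{-1/4}$ in expectation.*

*Proof.* Let $\psi$ be the final state of a node, and let $\Pi_\pm$ be the projections of its measurement. Write $(\|\Pi_+\psi\|,\|\Pi_-\psi\|)=(\cos\gamma,\sin\gamma)$ with $\gamma\in[0,\pi/2]$. The node holds $\pi/2-2\gamma$.

Suppose the gates change by a total of $\Delta$ in operator norm. Then $\psi$ moves by at most $\Delta$, and so does $(\cos\gamma,\sin\gamma)$. The held angle therefore changes by at most $\pi\Delta\le4\Delta$. In turn, an encoding gate changes by no more than the angle held by the node that feeds it. Induction over the nodes proves the first claim.

Sampling changes an output by at most $T^{-1/2}$ in expectation. Since $|\arcsin y-\arcsin y'|\le3|y-y'|^{1/2}$, it changes the held angle by at most $3T^{-1/4}$ in expectation. The expected angle errors thus satisfy
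$$e_i\le4N_i\max_ke_k+3T^{-1/4},$$
where $k$ ranges over the nodes feeding node $i$. This proves the second claim. ∎

*Proof of Theorem 3, part 3.* Couple two $T$-shot executions whose parameters differ by at most $\delta$. While all outcomes agree, the two executions use identical encoding and rounding gates. A shot of node $i$ then disagrees with probability at most $2N_i\delta$. Hence the mean outputs differ by at most $4NT\delta$. The mean output approximates $f$ at least as well as the random output does. Apply Lemma E1 with $\Gamma=4NT$. ∎

*Proof of Theorem 3, part 1.* Along a chain of length $q\le\ell$, the arithmetic–geometric mean inequality gives
$$\prod4N_i\le(4N/q)^q\le\Gamma:=(4N/\ell)^\ell.$$
Here $\Gamma\ge4N$ and $\log\Gamma\le2\ell\log(2N/\ell)$. Lemmas E1 and E2 prove the claim for $T=\infty$.

Let $A$ be a large constant. If $T\ge\Gamma^A$, the sampling error in Lemma E2 is less than half of this lower bound, so the claim follows. If $T<\Gamma^A$, then $\log(NT)=O(b)$ and part 3 applies. ∎

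### E.2 Upper bound

Let $1\le b'\le\ell\log(2N/\ell)$, and note that $b'\le2N$. For large $N$, we first build an exact nested PQC without rounding that has $O(N)$ gates, $O(\ell)$ levels, at most $P$ parameters and error $O((Pb')^{-\beta/d})$.

**Signs with a margin.** Suppose a node holds $a$ with $|a|\ge\eta=\pi/(4k)$, where $k$ is a power of two. Then
$$|a+\eta|-|a-\eta|=2\eta\operatorname{sgn}a.$$
Compute this by (A) and multiply by $k$. The resulting node outputs exactly $\operatorname{sgn}a$. The cost is $O(1)$ gates if $k=1$, and $O(\sqrt N)$ gates in $O(1)$ levels if $k\le N^{O(1)}$.

Since $S(\pm1)=\pm I$, a controlled $S$ between two Hadamard gates converts such an output into a basis-encoded bit. This replaces the rounding gate.

**Localization.** Take $K=O(\log N)$ as in Appendix C. For $\nu=0,\dots,2d$, run a separate copy of the next steps with
$$u_i=\frac{x_i}{2\pi}+\frac{\nu\,2^{-K}}{2d+1}.$$
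Call a copy *good* if every $u_i$ is at distance at least $2^{-K}/(4d+2)$ from $2^{-K}\mathbb Z$. Each coordinate spoils at most one copy, so most copies are good.

In a good copy, the $j$-th binary digit of $u_i$, for $j\le K$, is determined by the sign of $\sin(2^j\pi u_i)$, with margin $N^{-O(1)}$. This sine equals $\cos(2^{j-1}(x_i+c))$ for a fixed $c$. Lemma A2 and (M) compute it with $O(\sqrt N)$ gates in $O(1)$ levels. A good copy therefore obtains all these digits. Boolean nodes convert them into a dyadic point $\hat x\in[0,1)^d$ with $\|x-\hat x\|_\infty=O(2^{-K})$.

**A multiscale code.** Choose $p$ and $p'$ maximal with $2^{pd}\le P$ and $2^{p'd}\le b'$. On a dyadic cube $I$ of side $2^{-i}$, use coordinates that map $I$ onto $[0,1]^d$. Let $F_I$ be the Taylor polynomial of $f$ at its lower corner, so $|f-F_I|=O(2^{-i\beta})$ on $I$.

For $i=p$, obtain $Q_I$ by rounding the coefficients of $F_I$ to multiples of $2^{-\lceil p\beta\rceil}$. This takes $O(\log N)$ bits.

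For $p<i\le p+p'$, let $I^*$ be the parent of $I$. Round the coefficients of $F_I-Q_{I^*}$ to multiples of $2^{-\lceil i\beta\rceil}$, and add this correction to $Q_{I^*}$ to define $Q_I$.

At every scale, $|Q_I-F_I|=O(2^{-i\beta})$ on $I$, regardless of earlier steps. Consequently $|F_I-Q_{I^*}|=O(2^{-i\beta})$ on $I$. By equivalence of norms on polynomials of degree at most $s$, each correction takes $O(1)$ bits. All the data for one cube of side $2^{-p}$ thus form a word $\omega$ of length $B=O(b'+\log N)$.

**Unpacking.** A lookup node, whose parameters are shared by all copies, outputs $\cos\theta$ for
$$\theta=2\pi\sum_{j=1}^B4\omega_j\,8^{-j-1},$$
where $\omega$ is the word addressed by $\hat x$. Modulo $2\pi$, the number $8^j\theta$ is within $\pi/7$ of $\pi\omega_j$. So a node that outputs $\cos(8^j\theta)$ holds an angle with sign $(-1)^{\omega_j}$ and magnitude at least $\pi/4$. Its sign costs $O(1)$ further gates.

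Let $q=\lceil\log_8(2N/\ell)\rceil$. By (M), from $\cos(8^j\theta)$ one level with $O(8^q)$ gates produces
$$\cos(8^{j+1}\theta),\ \dots,\ \cos(8^{j+q}\theta).$$
Since $\ell\log(2N/\ell)\ge\log N$, we have $B/q=O(\ell)$. The whole word is therefore unpacked in $O(\ell)$ levels with $O(N)$ gates.

**Output.** For each copy, the last node selects the corrections belonging to $\hat x$. This takes $O(\sum_{i\le p'}2^{id})=O(b')$ gates. It then evaluates the finest polynomial at $\hat x$ with polylogarithmically many gates. It outputs the median of the $2d+1$ values, clipped to $[-1,1]$.

Qubits from bad copies are used only as controls, so they act as arbitrary random bits. Whatever their values, the median is within $O((Pb')^{-\beta/d})$ of $f(x)$.

*Proof of Theorem 3, part 2.* A chain contains $O(1)$ nodes outside the unpacking stage, and at most $\lceil B/q\rceil$ nodes of size $O(8^q)$ inside it. Lemma E2 therefore bounds the sampling error by
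$$N^{O(1)}\,2^{O(b')}\,T^{-1/4}.$$
Take $b'=\max\{1,cb\}$ with $c$ small. If $C_0$ is large and $T\ge N^{C_0}$, this error is $O(N^{-2\beta/d})$, and hence $O((Pb)^{-\beta/d})$.

Finally, apply the construction with $N$ and $\ell$ divided by a constant, and with $P$ capped at the new value of $N$. This meets the stated budgets when $\ell\ge C_0$, and changes $Pb$ by only a constant factor. ∎

## F Comparison with classical networks

*Proof of Corollary 2.* The first row is Theorem 1 with $P=N=\Theta(\sqrt M\log^2M)$. The second is Theorem 3 with $\ell=1$ and $T=\infty$.

For the last two rows, consider ReLU networks with at most $W$ weights and $L$ layers. We allow their graph to depend on the target. For each graph, the signs of the outputs have VC dimension at most $V=O(WL\log W)$ [13], and there are $W^{O(W)}$ graphs.

If these networks approximate $\mathcal H^\beta$ to error $\varepsilon$, they shatter the $M_\varepsilon$ points in (P). Either $M_\varepsilon\le V$, or Sauer's lemma gives
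$$2^{M_\varepsilon}\le W^{O(W)}(eM_\varepsilon/V)^V.$$
In both cases
$$WL\log W\ge c\,\varepsilon^{-d/\beta}=cM.$$
Substituting $L=O(\log M)$ gives the third row, and substituting $W=O(\sqrt M\log^2M)$ gives the fourth. ∎
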